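# SPECTRAL CLUSTERING IN HETEROGENEOUS NETWORKS WITH MANY NODE TYPES

Claude

*Autonomous unpublished manuscript*

*Abstract:* A heterogeneous network on $N$ nodes may contain a large number $T$ of node types, each pair of which interacts in its own unknown way. The misclustering bound of Sengupta and Chen (2015) for the heterogeneous degree-corrected blockmodel is stated for fixed $T$, and in balanced networks its hypotheses require degrees of order at least $T\log N$. We first modify their algorithm to obtain a bound that is at least as strong and holds for every $T$. Our main result concerns a second spectral algorithm, built from paths whose types trace out a tree. Let $\sigma_*$ and $\sigma^*$ be known lower and upper bounds on the $K$ leading singular values of each type's rows in the expected adjacency matrix, where $K$ is the number of communities. Suppose the types are numerous and large, community sizes and degree parameters are comparable, and no link probability is far above the average. Then, with high probability, the algorithm recovers every community exactly in polynomial time once $2\sigma_*^2/\sigma^*$ exceeds one by a fixed margin. This corresponds to degrees of order $\sqrt T$, with no logarithmic factor. In a subfamily with any fixed $K$ and any fixed contrast, we prove that low-degree polynomial estimators fail below the same threshold.

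*Key words and phrases:* Community detection, computational threshold, degree-corrected blockmodel, exact recovery, heterogeneous network, low-degree polynomials, spectral clustering.

## 1. Introduction

Networks that record several *types* of agents are common, and the list of types can be long. Consider a platform whose users are typed by occupation, with each occupation divided into a few communities. The way communities of teachers link to communities of nurses may say nothing about the way they link to communities of engineers. With $T$ types there are about $T^2$ such patterns, all unknown, and a typical user has no neighbor at all in most types. We ask how many links are needed to find the communities.

Sengupta and Chen (2015) introduced the heterogeneous degree-corrected blockmodel (Het-DCBM). Building on Qin and Rohe (2013), they bounded the number of nodes of each type misclustered by regularized spectral clustering. Zhang and Chen (2020) proved consistency of a heterogeneous modularity. For homogeneous degree-corrected models there are finer results, including minimax error exponents (Gao et al. (2018)) and entrywise eigenvector bounds (Ke and Wang (2022)). When $T$ grows, however, the smallest signal eigenvalue of the Laplacian of a balanced network is $O(T^{-1/2})$, while the noise has size $d^{-1/2}$ at average degree $d$. Arguments that separate the two need $d$ of order at least $T$.

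Another option is to treat one type and the rest of the network as a bipartite graph, and to use a Gram matrix with its diagonal deleted. This device has been studied by Florescu and Perkins (2016), Cai et al. (2021), Ndaoud, Sigalla, and Tsybakov (2022), Braun (2023) and, with degree correction, Qing (2026). In our setting the best of their exact recovery conditions corresponds to $d\gtrsim\sqrt{T\log (N/T)}$. The approach also has a hard limit. For two symmetric communities with contrast $r$, Florescu and Perkins (2016) showed that the bipartite graph does not allow one to beat random guessing when $r^2d\le\sqrt T$.

We go below this limit. Theorem 1 adapts diagonal deletion to the regularized Laplacian and extends the bound of Sengupta and Chen to every $T$, with no added assumption. Theorem 2, the main result, gives exact recovery in polynomial time when $2\sigma_*^2\ge(1+a)\sigma^*$ for a fixed $a>0$. It requires many large types, regularity conditions, and the bounds $\sigma_*,\sigma^*$ as inputs. The connectivity matrices and degree parameters are unknown and need no symmetry among communities. In the symmetric example the condition reads
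$$r^2d\ge(1+a)\sqrt T/2 .$$
Theorem 3 shows that polynomials of low degree fail in this example, and in degree-corrected versions of it, below the same threshold. We know of no published result that identifies this threshold.

Several ingredients are borrowed. Self-avoiding paths were used for community detection by Massoulié (2014) and Hopkins and Steurer (2017). Walks around trees, and our way of counting them, come from the moment method for Wigner matrices (Füredi and Komlós (1981)). We use decoupling as in Lei and Lin (2023), and the leave-one-out argument of Abbe et al. (2020). The lower bound follows the framework of Schramm and Wein (2022) and the dual certificate method of Sohn and Wein (2025). Lei, Zhang, and Zhu (2024) found a related square-root cost of unknown connectivity in multi-layer networks.

Section 2 fixes notation, Section 3 describes the models, and Section 4 gives the algorithms. Section 5 states the results and Section 6 discusses their limits. The proofs are in the Appendix.

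## 2. Graph and Matrix Notation

We observe a simple graph on $N\ge3$ nodes with adjacency matrix $A$ and diagonal degree matrix $D$. The set $V_t$ of nodes of type $t$ is known and has size $n_t$. We put $n=N/T$. For $\tau\ge0$, the regularized Laplacian is $L=(D+\tau I)^{-1/2}A(D+\tau I)^{-1/2}$. For an $N$-by-$N$ matrix such as $L$, we write $L_t$ for the rows in $V_t$ and $L_{st}$ for the block $V_s\times V_t$.

The spectral norm is $\|\cdot\|$, the Frobenius norm is $\|\cdot\|_F$, and the largest row length is $\|\cdot\|_{2,\infty}$. The $k$th singular value is $\sigma_k(\cdot)$. The operator $\mathrm{off}$ sets the diagonal to zero, so $\|\mathrm{off}(Y)\|\le2\|Y\|$. For a set $\alpha$ of node pairs, $A^\alpha=\prod_{\{i,j\}\in\alpha}A_{ij}$, and likewise for other arrays.

A *plane tree* is a rooted tree in which the children of each vertex are ordered. Its *contour* is the depth-first tour that starts and ends at the root and crosses each edge twice.

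**Definition 1.** A sequence of distinct nodes is a *tree walk* if its sequence of types is the contour of a plane tree whose vertices are distinct types.

For example, $(s)$, $(s,t,s)$, $(s,t,t',t,s)$ and $(s,t,s,t',s)$ are such type sequences. A tree walk $\alpha$ has an even number $|\alpha|$ of consecutive pairs, and it is present in the graph when $A^\alpha=1$.

## 3. Degree-Corrected Blockmodels with Many Types

### 3.1. General model

Each node has a fixed label $z_i\in\{1,\dots,K\}$, where $K\ge2$, and a degree parameter $\theta_i>0$. The nodes with a given type and label form a *sub-block*, assumed nonempty. Under the Het-DCBM, links are independent with probabilities
$$p_{ij}=\theta_i\theta_jP_{st}(z_i,z_j)\in[0,1],\qquad i\in V_s,\ j\in V_t, \tag{3.1}$$
where $P_{st}=P_{ts}'$ is a $K$-by-$K$ matrix.

Let $\mathcal A=(p_{ij})$, diagonal included, and let $d_i=\sum_jp_{ij}$ and $\delta=\min_id_i$. We assume $\delta+\tau>0$. The population Laplacian $\mathcal L$ has entries $p_{ij}/\sqrt{(d_i+\tau)(d_j+\tau)}$. Both $\mathcal A_t$ and $\mathcal L_t$ have rank at most $K$.

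### 3.2. Matching model

In the following subfamily, the communities of every two types are paired off in an unknown way. Fix a contrast $0<r<1$ and numbers $\rho_{st}=\rho_{ts}\ge0$. Draw all $z_i$ and $c_{st}=c_{ts}$ independently and uniformly from $\{1,\dots,K\}$, and set
$$P_{st}(k,l)=\rho_{st}\big[1-r+rK\,1\{k+l\equiv c_{st} \bmod K\}\big]. \tag{3.2}$$
Put $\Phi_t=\sum_{i\in V_t}\theta_i^2$ and $\varsigma_t^2=\sum_s\rho_{st}^2\Phi_s\Phi_t$.

The matrix $P_{st}P_{st}'/K^2$ has eigenvalue $\rho_{st}^2$ on constant vectors and $r^2\rho_{st}^2$ on their orthogonal complement. Hence, if every sub-block carries a fraction $(1+o(1))/K$ of its $\Phi_t$,
$$\sigma_1(\mathcal A_t)=(1+o(1))\varsigma_t,\qquad \sigma_K(\mathcal A_t)=(1+o(1))r\varsigma_t. \tag{3.3}$$
The *symmetric example* has $\theta_i=1$, $n_t=n$ and $\rho_{st}=d/N$, so that $\varsigma_t=d/\sqrt T$.

## 4. Gram Spectral Clustering and Tree-Walk Spectral Clustering

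### 4.1. Gram clustering

The algorithm of Sengupta and Chen (2015) extracts $TK$ eigenvectors of $L$. Our first algorithm extracts $K$ eigenvectors for each type.

**Heterogeneous Gram Spectral Clustering Algorithm (Het-GSC)**

1. For each $t$, let $X_t$ hold orthonormal eigenvectors for the $K$ largest eigenvalues of $\mathrm{off}(L_tL_t')$.
2. Scale the nonzero rows of $X_t$ to unit length.
3. Cluster the rows by minimizing the $K$-means objective.

### 4.2. Tree-walk clustering

Het-GSC compares two nodes through their common neighbors. Two distinct neighbors of the same type are also informative if the rest of the network suggests that they share a community. Tree walks supply this evidence. They cross each pair of types once in each direction, so the unknown pairings in (3.2) cancel. The number of plane trees with $e$ edges grows like $4^e$, which is the source of the factor 2 in our threshold.

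The algorithm takes as inputs $K$, a margin $0<a\le1$, an error probability $0<\epsilon<1$, and numbers $H\ge2$, $\sigma_*>0$ and $\sigma^*$ described in Section 5. Put
$$\Gamma=\frac{H\log N}{a\epsilon},\qquad \kappa=\frac{(1+a/2)^2}{4},\qquad Q=\min(n,T)^{1/8}.$$
Let $J\ge2$ be the least integer with $(1+a/2)\{1-(3/4)^J\}\ge1$, and define
$$x_0=1,\qquad x_{k+1}=\sum_{j=0}^J(\kappa x_k)^j. \tag{4.1}$$
Let $h$ be the first index with $x_h\ge\Gamma^{c_0}$, where $c_0$ is a sufficiently large absolute constant, and write $x=x_h$. A tree walk is *admissible* if its tree has height at most $h$ and at most $J$ children at each vertex.

**Heterogeneous Tree-Walk Spectral Clustering Algorithm (Het-TSC)**

1. Keep each link independently with probability $f=(1+a)\sigma^*/(2\sigma_*^2)$, and let $A$ now denote the thinned graph. Put $\omega=\sqrt\kappa/(f\sigma^*)$.
2. Divide the types into $g=\lceil8H^4/a\rceil$ groups of nearly equal size. Carry out Steps 3–6 for each group, calling the types outside it the *core*.
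3. For core nodes $j,j'$, let $W(j,j')=\sum_\alpha\omega^{|\alpha|/2}A^\alpha$, summed over admissible tree walks from $j$ to $j'$ inside the core. The matrix $W$ is symmetric and block diagonal by type.
4. Let $\bar W(j,j')=\min\{W(j,j'),\sqrt x\}$ if rows $j$ and $j'$ of $W$ both sum to at most $Q$, and let $\bar W(j,j')=0$ otherwise.
5. For each type $t$ in the group, let $B$ be the submatrix of $A$ with rows $V_t$ and core columns. Let $X$ hold orthonormal eigenvectors for the $K$ largest eigenvalues of $\mathrm{off}(B\bar WB')$.
6. Scale the rows of $X$ to unit length, join rows at distance at most $1/2$, and return the connected components as clusters.

## 5. Convergence of Spectral Clustering with Many Types

We begin with the result to be improved. Suppose $\mathcal L$ has rank $TK$, and let $\lambda$ be the smallest magnitude of its nonzero eigenvalues. Put $\ell=\log(4N/\epsilon)$. Theorem 1 of Sengupta and Chen (2015) takes $T$ fixed and assumes
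$$\text{(A1) }\ \delta+\tau>3\ell,\qquad\text{(A2) }\ \lambda\ge8\sqrt{3K\ell/(\delta+\tau)}.$$
It states that, for large $N$ and with probability at least $1-\epsilon$, their algorithm misclusters at most
$$c_1\frac{K\log(N/\epsilon)}{\tilde\gamma_t^2\lambda^2(\delta+\tau)} \tag{5.1}$$
nodes of type $t$. Here $\tilde\gamma_t$ is the length of the shortest type $t$ row in the sample and population eigenvector matrices.

Our bound uses the type-specific quantities
$$\lambda_t=\sigma_K(\mathcal L_t),\qquad \pi_t=\max_j\frac{\sum_{i\in V_t}p_{ij}}{d_j+\tau},\qquad \nu_t=\max_{i\in V_t,\,j}\frac{p_{ij}}{d_j+\tau}.$$
If $\lambda_t>0$, an orthonormal basis of the column space of $\mathcal L_t$ is obtained by normalizing the vector $(\theta_i/\sqrt{d_i+\tau})$ on each sub-block. Let $\gamma_t$ be the shortest row length of this basis matrix.

Following Sengupta and Chen, given an orthogonal matrix $O$, we put $i\in V_t$ in the misclustered set $\mathcal E_t$ if its $K$-means centroid is closer to some other row of $O$ than to row $z_i$.

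**Theorem 1.** *Consider any Het-DCBM. With probability at least $1-\epsilon$, for every $t$ with $\lambda_t>0$ there is an orthogonal matrix $O$ for which Het-GSC satisfies*
$$|\mathcal E_t|\le\frac{CK}{\gamma_t^2\lambda_t^2}\left\{\frac{\sqrt{\pi_t}\,\log(4N/\epsilon)}{\delta+\tau}+\nu_t\right\}, \tag{5.2}$$
*where $C$ is an absolute constant.*

**Remark 1.** We always have $\pi_t\le1$ and $\nu_t\le1/(\delta+\tau)$. When $\mathcal L$ has rank $TK$, its column space is spanned by the bases above, so $\lambda_t\ge\lambda$ and $\gamma_t\ge\tilde\gamma_t$. Thus (5.2) implies the bound (5.1) for Het-GSC. It also allows rank below $TK$. This occurs in the author–paper–conference network of Sengupta and Chen, where only two kinds of links exist and the rank is at most $2K$.

For the main result we impose three conditions.

- **(B1)** Every type has at most $Hn$ nodes, every sub-block has at least $n/H$ nodes, and $\theta_i\le H\theta_j$ for nodes of the same type.
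- **(B2)** $\sigma_*\le\sigma_K(\mathcal A_t)\le\sigma_1(\mathcal A_t)\le\sigma^*\le H\sigma_*$ for all $t$, and $p_{ij}\le H\sigma_*/\sqrt{nN}$ for all $i,j$.
- **(B3)** $\min(n,T)\ge\exp(C_a\log^2\Gamma)$, where $C_a$ is a sufficiently large constant depending only on $a$.

Individual matrices $P_{st}$ may be singular or zero, and $H$ and $K$ may grow. For fixed $H$, $a$ and $\epsilon$, (B3) asks only that $n$ and $T$ exceed $\exp\{C(\log\log N)^2\}$.

**Theorem 2.** *Consider a Het-DCBM satisfying* (B1)–(B3) *and*
$$2\sigma_*^2\ge(1+a)\,\sigma^*. \tag{5.3}$$
*With probability at least $1-\epsilon$, Het-TSC runs in time polynomial in $N$ and returns exactly the $TK$ sub-blocks.*

**Remark 2.** Under (B1) and (B2) with fixed $H$, all expected degrees have order $d=\sigma_*\sqrt T$. Take $\tau=O(d)$. Then $TK\lambda^2\le\|\mathcal L\|_F^2=O(1)$, so (A2) requires $d\gtrsim T\log N$. Theorem 1 gives the error rate $|\mathcal E_t|/n_t=O(\sqrt T\log N/d+1/n)$ for fixed $\epsilon$. Theorem 2 gives no errors at all when $d$ exceeds an explicit constant times $\sqrt T$.

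We now show that the constant in (5.3) marks a barrier. In the matching model, let $\zeta$ be the largest of the numbers
$$\theta_i^2/\Phi_s,\qquad r^2\rho_{st}\sqrt{\Phi_s\Phi_t},\qquad \theta_i\theta_j\rho_{st}\qquad(i\in V_s,\ j\in V_t).$$
For distinct nodes $u,v$ of the same type, put $\chi=K1\{z_u=z_v\}-1$. Estimating $\chi$ by zero gives mean squared error $K-1$.

**Theorem 3.** *Consider the matching model with $2r^2\max_t\varsigma_t\le1$. There is an absolute constant $C$ such that, for every $\Delta\ge1$, every polynomial $F$ of degree at most $\Delta$ in the entries of $A$ satisfies*
$$E\{F(A)-\chi\}^2\ge K-1-(K\Delta)^C\zeta .$$

**Remark 3 (Sharpness).** Fix $K$ and $r$. Suppose the $\theta_i$, the $n_t/n$ and the ratios among the $\rho_{st}$ stay within fixed positive bounds. Suppose also that $n$ and $T$ exceed a fixed power of $N$, and that all $\varsigma_t$ equal $\varsigma$. By Hoeffding's inequality, (3.3) and (B1)–(B3) hold with probability tending to one, for a fixed $H$ and $\epsilon=1/\log N$.

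If $2r^2\varsigma$ exceeds one by a fixed margin, Theorem 2 gives exact recovery. If $2r^2\varsigma\le1$, then $\zeta=O(n^{-1}+T^{-1/2})$, and polynomials of degree up to a fixed power of $N$ do asymptotically no better than zero. The two theorems therefore meet at $2\sigma_*^2=\sigma^*$, for every such $K$, $r$ and degree sequence.

**Remark 4 (The value of the whole network).** Take the symmetric example with $K=2$. The links between one type and all the others follow the bipartite model of Florescu and Perkins (2016), with sides $n_1=n$ and $n_2=N-n$ and density $d/N$. They show that detection is impossible at densities up to $1/(r^2\sqrt{n_1n_2})$. So for $(1+a)\sqrt T/2\le r^2d\le\sqrt T$, in the regime of Remark 3, this bipartite graph does not allow one to beat random guessing, while Het-TSC labels every node correctly.

## 6. Discussion

With many types, links that do not touch a given type can decide whether its communities are recoverable. Under (B1)–(B3), tree walks use these links to reach exact recovery at half the degree needed for detection from the bipartite graph in the symmetric example.

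The results have limits. Theorem 2 does not cover fixed $T$ or unrestricted degree heterogeneity, for which we offer only Theorem 1. Het-TSC needs the inputs listed in Section 4.2. Its constants are large, and we make no claim about its accuracy in small networks. Theorem 3 concerns polynomial estimators and does not rule out every polynomial-time algorithm. Finally, (5.3) is sharp in a worst-case sense, and particular connectivity matrices can be easier.

## Appendix. Proofs of the Theorems

We write $y\lesssim y'$ for $y\le Cy'$ with $C$ absolute. Symbols introduced in a subsection are local to it. We use three published inequalities.

*Matrix Bernstein* (Tropp (2012), Theorem 1.6). Let $Z_k$ be independent centered matrices with at most $N$ rows and columns and $\|Z_k\|\le b$. Put $v=\max(\|\sum EZ_kZ_k'\|,\|\sum EZ_k'Z_k\|)$. Then $P(\|\sum Z_k\|\ge y)\le2N\exp\{-y^2/(2v+2by/3)\}$.

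Two consequences hold outside an event of probability $e^{-10\ell}$. First, a sum of independent positive semidefinite matrices or nonnegative scalars, each of norm at most $b$, satisfies
$$\|\text{sum}\|\lesssim\|E(\text{sum})\|+b\ell. \tag{A.1}$$
Second, if $F$ has independent centered entries bounded by $b$ with variances at most $v_{ij}$, and $Y$ is fixed with rows $Y_j$, then
$$\|FY\|\lesssim\sqrt\ell\Big\{\max_i\sum_jv_{ij}\|Y_j\|^2+\|Y\|^2\max_j\sum_iv_{ij}\Big\}^{1/2}+b\ell\|Y\|_{2,\infty}. \tag{A.2}$$

*Decoupling* (de la Peña and Montgomery-Smith (1995), Theorem 1). For independent variables $\xi_k$, an independent copy $(\xi_k^\sharp)$ and Banach-space-valued functions $f_{kl}$,
$$P\Big(\big\|\textstyle\sum_{k\ne l}f_{kl}(\xi_k,\xi_l)\big\|\ge y\Big)\le CP\Big(C\big\|\textstyle\sum_{k\ne l}f_{kl}(\xi_k,\xi_l^\sharp)\big\|\ge y\Big).$$

*The sin-theta theorem* (Davis and Kahan (1970)). Let $X,X^\circ$ hold the top $K$ eigenvectors of symmetric matrices $G,G^\circ$. If the $K$th eigenvalue of $G^\circ$ exceeds the $(K+1)$th of $G$ by $b>0$, then $\min_O\|X-X^\circ O\|\le\sqrt2\|(G-G^\circ)X^\circ\|/b$, the minimum being over orthogonal matrices.

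Each proof uses the concentration bounds $O(N^3)$ times. Their exceptional events have total probability below $\epsilon/4$, and we exclude them without further mention.

### A.1. Proof of Theorem 1

Fix $t$ and drop it from $\lambda_t,\gamma_t,\pi_t,\nu_t$. Put $w_i=d_i+\tau$, $w=\delta+\tau$ and $\eta=\sqrt\pi\,\ell/w+\nu$. Since $\gamma^2\le K/n_t$, (5.2) is trivial unless $\lambda^2\ge C_0\eta$, where $C_0$ is a large constant. Cauchy–Schwarz gives $\|\mathcal L_t\|^2\le\pi$. We may therefore assume
$$C_0\eta\le\lambda^2\le\pi\le1,\qquad \ell/w\le\sqrt\pi/C_0,\qquad(\ell/w)^2\le\eta .$$

*Step 1: population normalization.* For $i\in V_t$, let $F_{ij}=(A_{ij}-p_{ij})/\sqrt{w_iw_j}$. Let $V$ hold the $K$ right singular vectors of $\mathcal L_t$. We claim
$$\|F\|\lesssim\sqrt{\ell/w},\qquad\|FV\|\lesssim\sqrt\eta,\qquad\|\mathrm{off}(FF')\|\lesssim\eta. \tag{A.3}$$
Setting the entries $F_{ii}$ to zero changes $F$ by at most $\nu\le\min(\eta,1/w)$ in norm, so we may do so in proving (A.3). Then (A.2) applies separately to the entries with $j>i$ and $j<i$, with $b=1/w$ and $v_{ij}=p_{ij}/(w_iw_j)$. These numbers satisfy
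$$v_{ij}\le\nu/w,\qquad\textstyle\sum_jv_{ij}\le1/w,\qquad\sum_{i\in V_t}v_{ij}\le\pi/w.$$
Taking $Y=I$ gives the first claim. Taking $Y=V$ gives the second, because
$$\|V_j\|^2\le\|\mathcal L_t(\cdot,j)\|^2/\lambda^2\le\pi/(w\lambda^2)\le\sqrt\pi/\ell .$$

Each term of $\mathrm{off}(FF')$ involves two distinct links. By decoupling it suffices to bound $\|FY\|$, where $Y'$ is an independent copy of $F$. We have $\|Y\|^2\lesssim\ell/w$. By (A.1) and $\nu\le\pi$,
$$\|Y_j\|^2\lesssim\frac\pi w+\frac\ell{w^2},\qquad\sum_jv_{ij}\|Y_j\|^2\lesssim\frac\pi{w^2}+\frac{\ell\nu}{w^3}\lesssim\frac\pi{w^2}.$$
Now (A.2) gives $\|FY\|\lesssim\sqrt\pi\,\ell/w$, which proves the third claim.

*Step 2: sample normalization.* Let $R=\mathrm{diag}\{w_j/(D_{jj}+\tau)\}$. Bernstein's inequality gives $\|R-I\|\lesssim\sqrt{\ell/w}$, so $\|FRV\|\lesssim\sqrt\eta$.

We bound $\mathrm{off}\{F(R-I)F'\}$ in two ways. By (A.3), its norm is $\lesssim(\ell/w)^{3/2}$. Also $|F|\le F+2\mathcal L_t$ entrywise, so its norm is at most
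$$\|R-I\|\,\|\mathrm{off}\{(F+2\mathcal L_t)(F+2\mathcal L_t)'\}\|\lesssim\sqrt{\ell/w}\,(\eta+\sqrt{\eta\pi}+\pi)\lesssim\pi\sqrt{\ell/w}.$$
The geometric mean of the two bounds is $\sqrt\pi\,\ell/w$. Hence $\|\mathrm{off}(FRF')\|\lesssim\eta$.

*Step 3: eigenvectors and clusters.* Write $L_t=M+Z$, where $M=R_{tt}^{1/2}\mathcal L_tR^{1/2}$ and $Z=R_{tt}^{1/2}FR^{1/2}$. Let $\Pi$ project onto the row space of $M$, which is spanned by $R^{1/2}V$. Put $\tilde L=M+Z\Pi$. Step 2 gives $\|Z\Pi\|\lesssim\sqrt\eta$, so $\sigma_K(\tilde L)\ge\lambda/2$. Moreover,
$$\mathrm{off}(L_tL_t')-\tilde L\tilde L'=\mathrm{off}(ZZ')-\mathrm{off}(Z\Pi Z')-\mathrm{diag}(\tilde L\tilde L').$$
The rows of $\mathcal L_t$ have squared length at most $\nu$, so the right side has norm $\lesssim\eta$.

Let $U$ be the orthonormal basis of the column space of $M$ whose $k$th column is positive on sub-block $k$ and zero elsewhere. Its rows have length at least $\gamma/2$. The sine of the largest angle between the column spaces of $\tilde L$ and $M$ is at most $\|Z\Pi\|/\sigma_K(\tilde L)$. The sin-theta theorem then gives $\|X_t-UO\|_F^2\lesssim K\eta/\lambda^2$ for some orthogonal $O$.

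Let a star denote row normalization, so that row $i$ of $U^*O$ is row $z_i$ of $O$. We have $\|X_t^*-U^*O\|_F\le4\|X_t-UO\|_F/\gamma$. By optimality, the matrix $\hat C$ of centroids satisfies $\|\hat C-U^*O\|_F\le2\|X_t^*-U^*O\|_F$. Each misclustered node contributes at least $1/2$ to $\|\hat C-U^*O\|_F^2$. This proves (5.2). ∎

### A.2. Proof of Theorem 2

*Step 1: scales.* Thinning multiplies $\mathcal A$, $\sigma_*$ and $\sigma^*$ by $f$. We may therefore assume that $f=1$ and that (5.3) is an equality. Then $(1+a)/2\le\sigma_*\le H$ and $\omega\le1$, and
$$p_{ij}\le H^2\rho,\qquad\text{where }\rho=1/(n\sqrt T).$$

Fix a group. It has at most $2T/g$ types. For any type $s$, let $\mathcal B_s$ consist of the core columns of $\mathcal A_s$. The deleted columns have squared Frobenius norm at most $2H^4\sigma_*^2/g\le a\sigma_*^2/4$. Thus $\sigma_K(\mathcal B_s)^2\ge(1-a/4)\sigma_*^2\ge\sqrt\kappa\,\sigma^*$, and
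$$\omega\,\sigma_K(\mathcal B_s)^2\ge\kappa,\qquad\omega^2\|\mathcal B_s\|^2\le\kappa. \tag{A.4}$$

For every $b>0$ we have $\sum_{j=0}^Jb^{j-1}\ge4\{1-(3/4)^J\}$. For $b\le3/4$ this follows from $b(1-b)\le1/4$, and for $b>3/4$ it follows by dropping the first term. Hence $x_{k+1}\ge(1+a/2)x_k$, so $x_k\ge32$ after a number of steps depending only on $a$.

We also have $x_{k+1}/16\ge(x_k/16)^J$. It follows that $h$ exists and that $m=4J^h$ is $O_a(\log\Gamma)$. Every admissible walk has length at most $m$.

Write $\Omega$ for any factor of the form $(Hm)^{Cm}$. By (B3), each such factor below is at most $Q$. Write $y\prec y'$ for $y\le\Gamma^Cy'$, where $C$ is absolute and does not depend on $c_0$. Thus $H,K,g,\ell,1/\epsilon\prec1$. A quantity that is $\prec x^{-1/2}$ can be made as small as we wish by the choice of $c_0$.

Let $U_s$ be the $n_s$-by-$K$ matrix whose $k$th column is $(\theta_i)$ normalized on sub-block $k$. Its columns are orthonormal, and its nonzero entries lie between $H^{-3/2}n^{-1/2}$ and $H^{3/2}n^{-1/2}$. Also $\mathcal A_{ss'}=U_sU_s'\mathcal A_{ss'}U_{s'}U_{s'}'$.

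*Step 2: the mean of $W$.* For core types define
$$\mathcal W_s^{(0)}=I,\qquad\mathcal W_s^{(k+1)}=\sum_{j=0}^J\Big(\omega\sum_{s'\in\text{core}}\mathcal A_{ss'}\mathcal W_{s'}^{(k)}\mathcal A_{s's}\Big)^j,\qquad\mathcal W_s=\mathcal W_s^{(h)}.$$
Suppose $U_{s'}'\mathcal W^{(k)}_{s'}U_{s'}\succeq x_kI$ for all $s'$. The matrix in parentheses is symmetric, its range lies in that of $U_s$, and by (A.4) it is $\succeq\kappa x_kU_sU_s'$. Induction gives
$$U_s'\mathcal W_sU_s\succeq xI. \tag{A.5}$$
Let $\tilde{\mathcal W}_s$ be defined by the same recursion with $\omega^2$ in place of $\omega$. The second inequality in (A.4) gives $\|\tilde{\mathcal W}_s\|\le x$.

Expanding the recursion shows that $\mathcal W_s(j,j')$ is the sum that defines $EW(j,j')$, except that nodes and types may repeat. For a tree with $e\ge1$ edges there are at most $T^e(Hn)^{2e-1}$ terms, each at most $(H^2\rho)^{2e}$. When $j\ne j'$, a repetition removes one free choice of a type or an interior node. So $\mathcal W_s-EW_{ss}$ has off-diagonal entries at most $\Omega n^{-1}(n^{-1}+T^{-1})$ and diagonal entries at most $\Omega/n$. Therefore
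$$\|\mathcal W_s-EW_{ss}\|\le\Omega(n^{-1}+T^{-1})\le1. \tag{A.6}$$

*Step 3: second moments.* Consider two admissible walks starting in type $s$. Suppose their union has $e$ links, $v$ nodes and $b$ types other than $s$. The type pairs that they use form a connected graph, and each pair carries at least two links of the union. Hence $b\le e/2$.

There are at most $m^{Cm}$ choices for the two trees and the pattern of coincidences among their types and nodes. The pairs of walks with one such pattern satisfy
$$\sum E(A^\alpha A^{\alpha'})\le T^b(Hn)^v(H^2\rho)^e\le\Omega\,n^{v-e}. \tag{A.7}$$
We apply this three times.

(i) Two different walks with the same endpoints have a connected union that contains a cycle, so $v\le e$. Identical walks contribute at most $1'\tilde{\mathcal W}_s1\le Hnx$ to $E\|W_{ss}\|_F^2$. Thus $E\|W_{ss}\|_F^2\le Hnx+\Omega\prec nx$.

(ii) Walks with the same starting node have $v\le e+1$. So the row sums $R_j$ of $W$ satisfy $E\sum_{j\in V_s}R_j^2\le\Omega n$.

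(iii) Walks with no common link are independent, and walks with a common link have $v\le e+1$. So each entry of $U_s'W_{ss}U_s$ has variance at most $\Omega/n\le1$.

The entries of $W_{ss}-\bar W_{ss}$ are nonnegative. Their sum is at most
$$x^{-1/2}\|W_{ss}\|_F^2+2Q^{-1}\sum_{j\in V_s}R_j^2,$$
whose mean is $\prec n\sqrt x$ by (i) and (ii). With (iii) and (A.6), this gives $E\|U_s'(\bar W_{ss}-\mathcal W_s)U_s\|\prec\sqrt x$. By Markov's inequality, with probability at least $1-\epsilon/(2g)$,
$$\sum_{s\in\text{core}}\|U_s'(\bar W_{ss}-\mathcal W_s)U_s\|\prec T\sqrt x,\qquad\|\bar W\|_F^2\prec Nx. \tag{A.8}$$
We now condition on core links satisfying (A.8). By construction, $\bar W$ has entries at most $\sqrt x$, and its row sums and norm are at most $Q$.

*Step 4: signal and noise.* Fix a type $t$ in the group. The entries of $B$ are independent of each other and of the core links. Put $\mathcal B=\mathcal B_t$, $F=B-\mathcal B$, $U=U_t$ and $S=\mathcal B\bar W\mathcal B'$.

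The range of $S$ lies in that of $U$. We have $\|\mathcal A_{ts}\|^2\prec1/T$ and $\sigma_K(\mathcal B)^2\ge1/4$. Hence (A.5) and (A.8) give
$$U'SU\succeq(x/4-\Gamma^C\sqrt x)I\succeq(x/5)I. \tag{A.9}$$

The noise is
$$Z=\mathrm{off}(B\bar WB')-S=\mathrm{off}(F\bar WF')+Z_1,\qquad Z_1=\mathrm{off}(F\bar W\mathcal B'+\mathcal B\bar WF')-\mathrm{diag}(S).$$
The entries of $\bar W\mathcal B'$ are $\prec Q\rho$, and the row sums of $\mathcal B$ are $\prec\sqrt T$. By Bernstein's inequality, the off-diagonal entries of $Z_1$ are $\prec Q\rho T^{1/4}\le1/n$ in magnitude. The diagonal entries are $\prec Q/n$ in magnitude. So $\|Z_1\|\prec1$ and $\|Z_1\|_{2,\infty}\prec n^{-1/2}$.

Put $Y=\bar WF'$. We claim
$$\|Y\|^2\prec x\sqrt T,\qquad\max_j\sum_v|Y_{jv}|\prec\sqrt x. \tag{A.10}$$
The squared length of column $v$ of $Y$ is $\sum_s\|\bar W_{ss}F(v,V_s)'\|^2$. These terms are independent, and their total mean is $\prec\rho\|\bar W\|_F^2\prec x\sqrt T$. By (A.1), $\|F(v,V_s)\|^2\prec1$, so each term is $\prec Q^2$. Applying (A.1) to the terms truncated at this level shows that every column has squared length $\prec x\sqrt T$.

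The columns are independent and $\|EYY'\|\prec n\rho Q^2\le1$. A further application of (A.1), to the truncated outer products of the columns, gives the first claim. For the second, $\sum_v|Y_{jv}|\le\sum_{v,j'}\bar W(j,j')|F_{vj'}|$. These terms are independent, each is at most $\sqrt x$, and their total mean is $\prec n\rho Q\le1$. So (A.1) applies again.

Now decouple the rows of $F$, and apply (A.2) to $FY^\sharp$ for an independent copy $Y^\sharp$ of $Y$. By (A.10), both variance terms are $\prec n\rho\,x\sqrt T=x$, and $\|Y^\sharp\|_{2,\infty}\prec\sqrt x$. Therefore
$$\|Z\|\prec\sqrt x. \tag{A.11}$$

*Step 5: individual rows.* For $u\in V_t$, let $Z^u$ be $Z$ with row and column $u$ set to zero. Let $X^u$ hold the top $K$ eigenvectors of $S+Z^u$. This matrix is independent of row $u$ of $F$. Put $\xi=\|X\|_{2,\infty}$ and $\xi_u=\|X^u\|_{2,\infty}$, and note that $\xi_u\ge(Hn)^{-1/2}$. Then
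$$Z(u,\cdot)X^u=Z_1(u,\cdot)X^u+\sum_jF_{uj}y_j,\qquad y_j=\sum_{v\ne u}Y_{jv}X^u(v,\cdot).$$
The $y_j$ are independent of row $u$. By (A.10), $\sum_jp_{uj}\|y_j\|^2\prec x/n$ and $\max_j\|y_j\|\prec\sqrt x\,\xi_u$. Bernstein's inequality gives $\|Z(u,\cdot)X^u\|\prec\sqrt x\,\xi_u$.

By (A.9), (A.11) and the sin-theta theorem,
$$\min_O\|X-X^uO\|\lesssim\frac{\|Z(u,\cdot)X^u\|+\|Z\|\xi_u}{x}\prec\frac{\xi_u}{\sqrt x}.$$
It follows that $\xi_u\le2\xi$, and then that $\|ZX\|_{2,\infty}\prec\sqrt x\,\xi$.

Let $\Lambda$ be the diagonal matrix of the top $K$ eigenvalues of $S+Z$, all of which exceed $x/6$. Then
$$X=UM+ZX\Lambda^{-1},\qquad M=U'SX\Lambda^{-1}.$$
The term $ZX\Lambda^{-1}$ has norm $\prec x^{-1/2}$, so $\|M-O\|\prec x^{-1/2}$ for some orthogonal $O$. Its rows have length $\prec\xi/\sqrt x$. Hence $\xi\le2\|U\|_{2,\infty}+\xi/2$, and
$$\|X-UO\|_{2,\infty}\prec(nx)^{-1/2}.$$
Row $u$ of $UO$ is row $z_u$ of $O$ multiplied by at least $H^{-3/2}n^{-1/2}$. Every normalized row of $X$ is therefore within $1/5$ of the corresponding row of $O$. Distinct rows of $O$ are $\sqrt2$ apart, so the algorithm returns the sub-blocks. The event (A.8) holds for all $g$ groups with probability at least $1-\epsilon/2$.

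*Step 6: running time.* By (A.7) with $\alpha=\alpha'$, the expected number of admissible walks present in the thinned graph is at most $\Omega N\le N^2$. By (B3), $N\ge4/\epsilon$, so there are at most $N^3$ such walks with probability at least $1-\epsilon/4$.

An admissible walk of positive length is either a concatenation of two shorter ones, or a shorter one extended by a link at each end. The walks present can thus be listed in order of length in polynomial time. The remaining steps of the algorithm are also polynomial. ∎

### A.3. Proof of Theorem 3

Let $t$ be the type of $u$ and $v$. We may assume $\zeta\le(K\Delta)^{1-C}$, since otherwise the claim is trivial. For a pair $e=\{i,j\}$ with types $s,s'$, put
$$q_e=\theta_i\theta_j\rho_{ss'},\qquad\xi_e=K1\{z_i+z_j\equiv c_{ss'}\}-1,$$
so that $p_e=q_e(1+r\xi_e)$. We ignore pairs with $q_e=0$.

Let $\phi_i=\theta_i/\sqrt{\Phi_s}$, $S_{ss'}=r^4\rho_{ss'}^2\Phi_s\Phi_{s'}$ and $\mu_e=r^2q_e=\phi_i\phi_j\sqrt{S_{ss'}}$. Then
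$$\sum_{i\in V_s}\phi_i^2=1,\qquad\sum_{s'}S_{ss'}\le\tfrac14,\qquad\phi_i^2\le\zeta,\qquad\sqrt{S_{ss'}}\le\zeta. \tag{A.12}$$
We use the character expansion
$$\xi_e=\sum_{k=1}^{K-1}\exp\{2\pi\mathrm ik(z_i+z_j-c_{ss'})/K\},$$
and the analogous expansion of $\chi$ in $z_u-z_v$.

*Step 1: a certificate.* Put $v_e=E\{p_e(1-p_e)\}\ge q_e(1-K\zeta)$, and
$$Y_e=\frac{A_e-q_e}{rq_e},\qquad g_e=\frac{rq_e(A_e-p_e)}{v_e},\qquad\psi_e=\frac{p_e(1-p_e)}{v_e}.$$
Given $(z,c)$, the means of $Y_e$, $g_e$, $g_eY_e$ and $g_e^2$ are $\xi_e$, $0$, $\psi_e$ and $r^2q_e^2\psi_e/v_e$.

Since $\xi_e$ takes two values and $p_e\le1/2$, we have $\psi_e=1+b_e\xi_e$ with $b_e\ge0$. Every product of characters has mean $0$ or $1$, so $E\psi^\beta\ge1$ for every set $\beta$ of pairs.

Define $a_\alpha$ recursively by
$$\sum_{\beta\subseteq\alpha}a_\beta M_{\beta\alpha}=E(\chi\xi^\alpha),\qquad M_{\beta\alpha}=\frac{E(\psi^\beta\xi^{\alpha\setminus\beta})}{E\psi^\beta}. \tag{A.13}$$
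Here $M_{\alpha\alpha}=1$ and $a_\emptyset=0$. The variable $\Psi=\sum_{|\beta|\le\Delta}a_\beta g^\beta/E\psi^\beta$ satisfies $E(\Psi Y^\alpha)=E(\chi Y^\alpha)$ whenever $|\alpha|\le\Delta$. Hence $E(\Psi F)=E(\chi F)$, and
$$E(F-\chi)^2\ge K-1-E\Psi^2.$$
The $g^\beta$ are orthogonal and $(1-K\zeta)^{-\Delta}\le2$, so
$$E\Psi^2\le2\sum_{1\le|\alpha|\le\Delta}a_\alpha^2\mu^\alpha. \tag{A.14}$$

*Step 2: the sets that contribute.* Say that $\alpha$ *splits* if it is a disjoint union $\alpha_1\cup\alpha_2$, with $\alpha_2$ nonempty, such that $(\xi_e)_{e\in\alpha_2}$ is independent of $(\chi,(\xi_e)_{e\in\alpha_1})$. In that case $a_\alpha=0$. Indeed, proper subsets of $\alpha$ that meet $\alpha_2$ also split, and their coefficients vanish by induction. The terms of (A.13) with $\beta\subseteq\alpha_1$ already sum to $E(\chi\xi^{\alpha_1})E\xi^{\alpha_2}=E(\chi\xi^\alpha)$.

Let $\alpha$ be a nonempty set that does not split. Let $\alpha^+$ be the graph $\alpha$ with one additional edge $uv$. The *type graph* of $\alpha$ consists of the type pairs it uses, with loops allowed. The independence and uniformity of $z$ and $c$ imply three properties:

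- every node of $\alpha^+$ has degree at least two;
- every type pair that is used is used at least twice;
- the type graph is connected and contains $t$.

Put $m=|\alpha|$. Let $x\ge0$ be the number of edges of $\alpha^+$ minus its number of nodes. Let $b$ be the number of types other than $t$, and put $y=m-2b\ge0$.

We claim that $\alpha^+$ has at most $1+x+3y$ components. One contains $uv$, and at most $x$ have more edges than nodes. The others are cycles. Fix a spanning tree of the type graph. Call a link *regular* if its type pair belongs to the tree and is used exactly twice. At most $3y$ links are irregular.

A cycle made of regular links projects to a closed walk in the tree, so it contains both links of each type pair it uses. A component of this kind would split off. Each cycle component avoiding $uv$ thus contains an irregular link, which proves the claim.

*Step 3: the size of the coefficients.* Let $\mathrm{cyc}(\alpha)$ be the cycle rank of $\alpha^+$, which is $x$ plus the number of components. Put $k(\alpha)=x+\mathrm{cyc}(\alpha)\le1+3x+3y$.

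Among graphs of minimum degree at least two, $k$ strictly increases under strict inclusion. The added nodes have all their edges among the added edges, so $x$ cannot decrease. If $x$ is unchanged, the added edges form new cycles and the cycle rank increases.

Let $\beta\subset\alpha$ be nonempty sets that do not split. Condition on $c$ and the labels in $\beta^+$, and expand $\xi^{\alpha\setminus\beta}$ in characters. A term survives only if its frequencies sum to zero modulo $K$ at every node outside $\beta^+$.

Choose a forest that joins each such node to $\beta^+$, or to a root in its component if that component of $\alpha^+$ misses $\beta^+$. The frequencies off the forest determine those on it. Hence at most $K^{x(\alpha)-x(\beta)+c'}$ terms survive, where $c'\le\mathrm{cyc}(\alpha)-\mathrm{cyc}(\beta)$ counts the components that miss $\beta^+$. Since $\psi^\beta\ge0$, this gives
$$|M_{\beta\alpha}|\le K^{k(\alpha)-k(\beta)}.$$
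The same argument gives $|E(\chi\xi^\beta)|\le K^{k(\beta)}$.

Solving (A.13) expresses $a_\alpha$ as a sum over increasing chains of nonempty, non-splitting sets that end at $\alpha$. Each chain contributes at most $K^{k(\alpha)}$ in magnitude. Read downward, a chain can be refined into steps that delete one link and then repeatedly remove nodes of degree below two. Each step lowers $k$, so there are at most $(2m)^{k(\alpha)+1}$ chains. Therefore
$$|a_\alpha|\le(2Km)^{2+3x+3y}. \tag{A.15}$$

*Step 4: counting.* We show that the non-splitting sets with given $(m,x,y)$ satisfy
$$\sum\mu^\alpha\le\{(2m)^{C'}\zeta\}^{1+x+y} \tag{A.16}$$
for an absolute constant $C'$.

The graph $\alpha$ has at most $2x+2$ nodes of odd degree and at most $2+x+3y$ components. Its links can therefore be divided into $O(1+x+y)$ trails. Order the trails so that each contains a node of type $t$ or of a type met in an earlier trail. Cut each trail at that node and orient both parts away from it. This gives $R=O(1+x+y)$ trails, which we traverse in order.

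Call a step *up* if it reaches a new type. The $b$ up steps define a spanning tree of the type graph. Call a step *down* if it is the second use of a pair in this tree, and call the remaining $y$ steps *extra*. A tree pair is *open* while it has been used exactly once. Let $o(s)$ count the open pairs at type $s$. A down step from $s$ has a forced destination type unless $o(s)\ge2$, in which case we call it *ambiguous*.

There are at most $y+R$ ambiguous steps. To see this, consider
$$(o(s)-1)_++\sum_{s'\ne s}(o(s')-2)_+,$$
where $s$ is the current type. This quantity is nonnegative and starts at zero. Up steps and forced down steps leave it unchanged. An ambiguous step lowers it by at least one. An extra step or a move to a new trail raises it by at most one.

The trails have $m+R$ node positions. Of these, $m-1-x$ are first visits to nodes other than $u$ and $v$, and $R+x+1$ remain. We record the following, naming types and nodes by their order of appearance:

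- the position and type of each trail start;
- the position and destination type of each extra or ambiguous step;
- the position and identity of each of the $R+x+1$ remaining nodes.

There are at most $(2m)^{O(1+x+y)}$ records, and at most $2^m$ ways to mark the up steps. These data, together with the lists of new types and new nodes, determine $\alpha$.

By (A.12),
$$\mu^\alpha\le\zeta^{1+x+y}\prod_{i\ne u,v}\phi_i^2\prod_{\text{tree pairs}}S_{ss'},$$
where the first product runs over the nodes of $\alpha$. Its sum over the new nodes is at most one. The sum of the second product over the new types, taken from the leaves to the root, is at most $4^{-b}$. Since $2^m4^{-b}=2^y$, (A.16) follows.

Finally, insert (A.15) and (A.16) in (A.14), and sum over $m\le\Delta$ and $x,y\ge0$. The sums over $x$ and $y$ are geometric, and they give $E\Psi^2\le(K\Delta)^C\zeta$ for $C$ large enough. ∎
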